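# Learning DNF Formulas of Bounded Monotone Dimension with Queries

Claude

*Autonomous unpublished manuscript*

### (with Applications to Conjunctions of Unate Formulas)

**Abstract.** We consider the exact learning of DNF formulas, and more generally of unions of boxes in an integer grid, whose monotone dimension in the sense of Bshouty is at most $k$. Over the Boolean cube, these are the conjunctions of $k$ unate DNF formulas. Bshouty's algorithm learns such a function when it is given a monotone basis. The case of an unknown basis goes back to Feigelson and Hellerstein, and to our knowledge no polynomial-time algorithm was known even for $k=2$. We give a deterministic algorithm with membership and equivalence queries that runs in polynomial time for every fixed $k$. It learns an $s$-term formula over $d$ variables with $O(s^2(d+1)^k)$ equivalence queries. Extensions allow an additional CNF constraint, produce the output in DNF, and handle unbounded boxes. We also show that improper hypotheses are necessary. Conjunctions of two unate DNF formulas are known to be properly learnable with polynomially many queries, but conjunctions of three or more require exponentially many.

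## 1 Introduction

In Angluin's model of exact learning [2], a learner identifies an unknown function by questioning a teacher. It may ask for the value at a point (a *membership query*), or propose a hypothesis and receive a point where the hypothesis is wrong (an *equivalence query*). Monotone DNF formulas are a basic success of this model: the learner walks down from a positive counterexample until it reaches a minimal positive point, which reveals a term. The same can be done for *unate* DNF formulas, in which each variable occurs with a single, unknown sign [3].

Bshouty's monotone theory [5] extends this method to arbitrary functions. Every function is a conjunction of unate functions. The orientations of these functions form a *monotone basis*, and the least size of a basis is the *monotone dimension*. Given a basis, Bshouty's algorithm runs in time polynomial in its size, the number of variables and the DNF size of the target. The theory thus applies when a basis can be fixed in advance, as for $O(\log d)$-term DNF over $d$ variables. It also applies when negative counterexamples can serve as basis elements, as for functions with both a small DNF and a small CNF.

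This paper concerns targets with a small basis that is *unknown*. Neither approach applies to them. Already for dimension one, a basis common to all targets must contain all $2^d$ points, and the CNF size can be exponential.

Feigelson and Hellerstein [9] studied these targets as the class $\mathcal R^k$ of conjunctions of $k$ unate DNF formulas. They proved that $\mathcal R^2$ is properly learnable with polynomially many queries of polynomial size, and that it is properly learnable in polynomial time if and only if $\mathrm P=\mathrm{NP}$. They extended part of their results to $\mathcal R^k$ and posed open questions on learning DNF formulas of small monotone dimension. As far as we know, two basic questions have remained unanswered. Is $\mathcal R^k$ learnable in polynomial time with some class of hypotheses, even for $k=2$? Is it properly learnable with polynomially many queries for $k\ge3$? *We show that the first answer is yes for every fixed $k$, and that the second is no for every $k\ge 3$.*

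Other algorithms restrict different parameters. Those for $s$-term DNF [4, 1] are superpolynomial in $s$; the recent bound of [1] is $\mathrm{poly}(d)\,2^{\tilde O(\sqrt s)}$. General DNF learners [12, 10] take time exponential in a power of $d$. Learners for general unions of boxes [7, 13] are polynomial for fixed $d$. Bshouty [6] learns any Boolean function of a constant number of *monotone* DNF formulas, so all components share one known orientation. Our difficulty is that there are several hidden orientations, and a negative example does not say which component rejected it.

**Contributions.** Our main result (Theorem 1) is an algorithm for unions of $s$ boxes in $\{0,\dots,N-1\}^d$ of monotone dimension $k$. Its running time is polynomial in $s$, $d$ and $\log N$ for every fixed $k$, and it is given neither $s$, nor $k$, nor a basis. It therefore learns $\mathcal R^k$ in polynomial time.

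We give three extensions. The first allows the target to be intersected with an arbitrary CNF, and contains Bshouty's theorem on DNF and CNF size as the case $k=0$. The second returns a union of maximal boxes, that is, a DNF of prime implicants. The third handles unbounded boxes in $\mathbb Z^d$.

Our equivalence queries use formulas of depth four. Theorem 5 shows that they cannot be replaced by hypotheses from $\mathcal R^k$ when $k\ge3$, whatever the size of these hypotheses and the running time.

Several ingredients come from earlier work. Approximating a monotone closure from below by extremal positive points is Bshouty's technique [5]. We find such points on a grid with the corner search of Markgraf, Stan and Lin [13], and we use their observation that corners are aligned with the faces of the target boxes. Reading the failure of a subproblem as evidence about a hidden size parameter is in the spirit of Ehrenfeucht and Haussler [8]. The new ingredient is a marking rule that turns each failure into a lower bound on the number of basis elements satisfying a few literals.

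**Organization.** Section 2 fixes the definitions. Section 3 presents and analyses the algorithm, and Section 4 gives the extensions. Section 5 treats $\mathcal R^k$, including the lower bound. Section 6 lists open problems. Two routine proofs are in the appendix.

## 2 Preliminaries

Let $\Omega=\{0,\dots,N-1\}^d$ with $N\ge2$ and $d\ge1$. We write $e_i$ for the $i$-th unit vector, and we identify a Boolean function with its set of positive points.

**Boxes.** A *box* is a nonempty product of integer intervals. For $N=2$, boxes are terms and unions of boxes are DNF formulas. We write $\langle y,z\rangle$ for the smallest box containing $y$ and $z$. For a box $B$, let $\pi_B(y)$ be the point of $B$ nearest to $y$ in every coordinate. The following facts can be checked one coordinate at a time.

- **(F1)** If $z\in B$, then $\pi_B(y)\in\langle y,z\rangle$.
- **(F2)** If $z\in\langle x,y\rangle$, then $\langle x,z\rangle\subseteq\langle x,y\rangle$.
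- **(F3)** If $x\in B$, then $B\cap\langle x,y\rangle=\langle x,\pi_B(y)\rangle$.
- **(F4)** If $q\in\langle x,p\rangle$ and $p\in\langle x,a\rangle$, then $p\in\langle q,a\rangle$.

**Monotone dimension.** For $N=2$, the next definition is that of [5].

**Definition 1 (Guards and bases).** Let $X\subseteq\Omega$. A point $a\in\Omega$ *guards* a point $y\notin X$ if $\langle y,a\rangle\cap X=\emptyset$. A set $A\subseteq\Omega$ is a *basis* of $X$ if every $y\notin X$ has a guard in $A$. The *monotone dimension* of $X$ is the least size of a basis.

Put $M_a(X)=\{y\mid\langle y,a\rangle\cap X\neq\emptyset\}$. Then $A$ is a basis exactly when $X=\bigcap_{a\in A}M_a(X)$. The operator $M_a$ commutes with unions. It also maps boxes to boxes: a side $[l,u]$ in coordinate $i$ becomes $[l,N-1]$ if $a_i<l$, becomes $[0,u]$ if $a_i>u$, and becomes $[0,N-1]$ otherwise.

A set is *unate* if, for each coordinate, it is closed under increasing that coordinate or closed under decreasing it.

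**Lemma 1.** *An intersection of $k$ unate sets has monotone dimension at most $k$. For $N=2$, the functions of monotone dimension at most $k$ are exactly those in $\mathcal R^k$.*

*Proof.* For a unate set $Y$, let $a_i=0$ if $Y$ is closed under increasing coordinate $i$, and $a_i=N-1$ otherwise. If $\langle y,a\rangle$ meets $Y$, then $y\in Y$. So $a$ guards every $y\notin Y$, with respect to any subset of $Y$. This proves the first claim.

For $N=2$ and a term $C$, the term $M_a(C)$ consists of the literals of $C$ that are false at $a$. Hence each $M_a(X)$ has a unate DNF, which gives the converse. ∎

**Learning model.** The target is a set $X\subseteq\Omega$.

**Definition 2 (Oracles).** The *membership oracle* tells whether a given point is in $X$. The *equivalence oracle* $\mathrm{EQ}$ receives a representation of a set $H$. It returns $\top$ if $H=X$, and otherwise an arbitrary point of the symmetric difference of $H$ and $X$.

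A learner for a class is *proper* if all its hypotheses belong to the class. The hypotheses of our algorithms can be evaluated in time polynomial in their size.

Our first query detects the empty target. In Sections 3 and 4 we therefore fix a representation $X=C_1\cup\dots\cup C_s$ by $s\ge1$ boxes, and put
$$\lambda=d\cdot\min(2s,\,N-1).$$
In the Boolean case, $\lambda=d$.

## 3 Learning without a basis

### 3.1 Corner search

A *step from $z$ towards $t$* changes one coordinate $i$ with $z_i\neq t_i$ by one unit, in the direction of $t_i$.

**Definition 3 (Corners).** A point $z\in Y$ is a *$t$-corner* of a set $Y$ if every step from $z$ towards $t$ leaves $Y$. Corners of $X$ are *positive*, and corners of $\Omega\setminus X$ are *negative*.

Algorithm 1 is the corner search of [13], directed towards an arbitrary point.

```
Algorithm 1.  FindCorner(y, t)
  Y ← whichever of X and Ω∖X contains y;  z ← y
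  while a step from z towards t, in some coordinate i, gives a point z' ∈ Y:
      z'' ← z with coordinate i replaced by t_i
      if z'' ∈ Y:  z ← z''
      else:  bisect the segment from z' to z'', keeping the near end in Y
             and the far end outside Y, until the two ends are adjacent;
             z ← the near end
  return z
```

**Proposition 1.** *$\mathrm{FindCorner}(y,t)$ returns a $t$-corner that lies in $\langle y,t\rangle$ and has the same label as $y$. It makes $O(sd(d+\log N))$ membership queries.*

The proof is in Appendix A. Positive corners are useful because there are few of them.

**Lemma 2.** *If a box $C\subseteq Y$ contains a $t$-corner $z$ of $Y$, then $z=\pi_C(t)$. In particular, for each $t$ there are at most $s$ positive $t$-corners.*

*Proof.* If $z$ and $\pi_C(t)$ differ in coordinate $i$, the step towards $t$ in that coordinate stays in $C$. ∎

Negative corners may be exponentially numerous, but each one reveals something about its guards. A *literal* is a constraint $z_i\ge c$ or $z_i\le c$ on a point $z$. For points $x$ and $q$, define
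$$\mathrm{Lit}_x(q)=\{\,z_i\ge q_i \mid q_i>x_i\,\}\cup\{\,z_i\le q_i\mid q_i<x_i\,\}.$$
A point $z$ satisfies $\mathrm{Lit}_x(q)$ if and only if $q\in\langle x,z\rangle$.

**Lemma 3.** *Fix $x\in X$.*

1. *If $q$ is a negative $x$-corner, then $\mathrm{Lit}_x(q)$ is nonempty and every guard of $q$ satisfies it.*
2. *At most $\lambda$ literals occur in the sets $\mathrm{Lit}_x(q)$ as $q$ ranges over the negative $x$-corners.*

*Proof.* The set is nonempty because $q\ne x$. Consider a coordinate with $q_i>x_i$; the other case is symmetric. Since $q$ is a corner, $q-e_i\in X$. If $a_i<q_i$, then $q-e_i\in\langle q,a\rangle$, so $a$ does not guard $q$. This proves (1).

The point $q-e_i$ lies in some $C_j$ and $q$ does not. Hence $q_i-1$ is the upper endpoint of $C_j$ in coordinate $i$. Counting both directions, each coordinate contributes at most $2s$ literals. It also contributes at most $N-1$, one for each value other than $x_i$. ∎

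### 3.2 Marking algorithm

If negative corners could be grouped by guard, Lemma 3 would let us pool their literals and approach each guard. We do not attempt this grouping. Instead, each corner is filed under a set $\sigma$ of at most $k$ of its own literals, and corners filed under the same $\sigma$ are pooled. When pooling fails, $\sigma$ is *marked* and receives no more corners. We will see that a mark certifies that many elements of the basis satisfy $\sigma$.

**State.** The algorithm has a parameter $k\ge0$ and keeps a set $S\subseteq X$ of *seeds*. For each seed $x$ and each set $\sigma$ of at most $k$ literals, it keeps the following data. We omit $x$ from the notation.

- A flag telling whether $\sigma$ is marked. Initially it is not.
- A satisfiable set $L_\sigma$ of literals, initially empty. We call $\sigma$ *active* if $L_\sigma\neq\emptyset$.
- A set $P_\sigma$ of points, initially empty.

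Only entries that have changed are stored. The points satisfying $L_\sigma$ form a box. Let $t_\sigma$ be the projection of $x$ on this box, and let $B_\sigma=\langle x,t_\sigma\rangle$.

**Hypothesis representation.** The hypothesis $H$ is defined by
$$T_\sigma=\Big\{y\ \Big|\ \pi_{B_\sigma}(y)\in\bigcup_{p\in P_\sigma}\langle x,p\rangle\Big\},\qquad G_x=\bigcap_{\sigma\text{ active for }x}T_\sigma,\qquad H=\bigcup_{x\in S}G_x .$$
An empty intersection is $\Omega$. Each $T_\sigma$ is a union of $|P_\sigma|$ boxes, so $H$ is a formula of depth four over literals.

```
Algorithm 2.  Learn(k)
  S ← ∅
  while (y ← EQ(H)) ≠ ⊤:
      if y ∉ H:  Grow(y)   else:  Shrink(y)
  return H

Grow(y)                                           // y is positive
  for each seed x ∈ S:
      if π_{B_σ}(y) ∈ X for every σ active for x:
          choose an active σ with y ∉ T_σ
          add FindCorner(π_{B_σ}(y), t_σ) to P_σ;  return
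  add y to S as a new seed

Shrink(y)                                         // y is negative
  choose a seed x with y ∈ G_x
  q ← FindCorner(y, x);  L ← Lit_x(q);  σ ← ∅
  while |σ| < k and σ ∪ {ℓ} is unmarked for some ℓ ∈ L∖σ:
      σ ← σ ∪ {ℓ}
  if |σ| < k and L ⊄ L_σ and L_σ ∪ L is satisfiable:
      L_σ ← L_σ ∪ L;  P_σ ← ∅                     // enlargement branch
  else:
      mark σ;  if σ = ∅: abort                    // marking branch
```

In `Grow`, an active $\sigma$ with $y\notin T_\sigma$ exists because $y\notin G_x$. In `Shrink`, the selected set $\sigma$ is always unmarked.

The next lemma shows that `Grow` makes progress.

**Lemma 4.** *At all times, $P_\sigma$ consists of positive $t_\sigma$-corners in $B_\sigma$. If $y\notin T_\sigma$ and $\pi_{B_\sigma}(y)\in X$, then $\mathrm{FindCorner}(\pi_{B_\sigma}(y),t_\sigma)$ is such a corner and is not yet in $P_\sigma$. There are at most $s$ seeds.*

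*Proof.* Let $z=\pi_{B_\sigma}(y)\in X$. The search returns a positive $t_\sigma$-corner $p\in\langle z,t_\sigma\rangle\subseteq B_\sigma$. Since $P_\sigma$ is emptied whenever $L_\sigma$ changes, the first claim follows.

We have $p\in\langle t_\sigma,z\rangle$ and $z\in\langle t_\sigma,x\rangle$, so $z\in\langle x,p\rangle$ by (F4). If $p$ were already in $P_\sigma$, we would have $y\in T_\sigma$.

A point $y$ becomes a seed only if each earlier seed $x$ has some $\sigma$ with $\pi_{B_\sigma}(y)\notin X$. By (F1), this negative point lies in $\langle x,y\rangle$. So no box $C_j$ contains two seeds. ∎

### 3.3 Correctness and complexity

Suppose that $X$ has a basis $A$ with $|A|\le k$. For a set $\sigma$ of literals, let $A(\sigma)$ be the set of points of $A$ that satisfy $\sigma$.

**Definition 4 (Heavy sets).** A set $\sigma$ is *heavy* if $|A(\sigma)|>k-|\sigma|$.

**Lemma 5.** *For every seed, the algorithm maintains two invariants:*

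1. *for every $\ell\in L_\sigma\setminus\sigma$, the set $\sigma\cup\{\ell\}$ is marked;*
2. *every marked set is heavy.*

The empty set is not heavy. The second invariant therefore implies that the algorithm never aborts.

*Proof.* Both invariants hold when a seed is created, and only `Shrink` can affect them.

In the enlargement branch we have $|\sigma|<k$. The loop thus stopped because $\sigma\cup\{\ell\}$ is marked for every $\ell\in L\setminus\sigma$. Marks are never removed, so (1) is preserved.

Now suppose that the marking branch is reached, and let $a\in A$ be a guard of $q$. By Lemma 3, $a$ satisfies $L$. Since $\sigma\subseteq L$, we have $a\in A(\sigma)$. If $|\sigma|=k$, this already shows that $\sigma$ is heavy.

Let $|\sigma|<k$, and assume for a contradiction that $|A(\sigma)|\le k-|\sigma|$. For each $\ell\in L_\sigma\setminus\sigma$, the two invariants show that $\sigma\cup\{\ell\}$ is heavy. Hence
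$$|A(\sigma\cup\{\ell\})|\ \ge\ k-|\sigma|\ \ge\ |A(\sigma)|.$$
As $A(\sigma\cup\{\ell\})\subseteq A(\sigma)$, the two sets are equal. It follows that $a$ satisfies all of $L_\sigma$.

In particular, $L_\sigma\cup L$ is satisfiable. The only remaining reason for taking the marking branch is that $L\subseteq L_\sigma$. Then $\sigma$ is active, since $L\neq\emptyset$. Moreover $t_\sigma$ satisfies $L$, so $q\in B_\sigma$.

Since $y\in G_x\subseteq T_\sigma$, there is a point $p\in P_\sigma$ with $\pi_{B_\sigma}(y)\in\langle x,p\rangle$. Proposition 1 gives $q\in\langle x,y\rangle$. By (F3) and (F2),
$$q\in B_\sigma\cap\langle x,y\rangle=\langle x,\pi_{B_\sigma}(y)\rangle\subseteq\langle x,p\rangle .$$
Because $a$ satisfies $L_\sigma$, (F1) gives $t_\sigma\in\langle x,a\rangle$. Hence $p\in B_\sigma\subseteq\langle x,a\rangle$, and (F4) yields $p\in\langle q,a\rangle$. But $p\in X$ and $a$ guards $q$, a contradiction. So $\sigma$ is heavy. ∎

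It remains to count the iterations.

**Theorem 1.** *Let $X\subseteq\Omega$ be a union of $s$ boxes, and let $K=(\lambda+1)^k$. Then $\mathrm{Learn}(k)$ returns $X$ or aborts after at most $s(s+3)K$ counterexamples. Each counterexample costs at most $sK+O(sd(d+\log N))$ membership queries. If $X$ has monotone dimension at most $k$, the algorithm does not abort.*

*Consequently, a target of monotone dimension $k$ can be learned, without knowledge of $s$ or $k$, with $O(s^2K)$ equivalence queries and in time polynomial in $s$, $d$, $\log N$ and $K$.*

*Proof.* Fix a seed. By Lemma 3, all literals handled for it come from a set of size at most $\lambda$. Such a set has at most $(\lambda+1)^j$ subsets of size at most $j$.

Each marking branch marks a new set, so it is taken at most $K$ times. Each enlargement adds a literal to some $L_\sigma$ with $|\sigma|<k$. There are therefore at most $\lambda(\lambda+1)^{k-1}\le K$ enlargements. By Lemmas 2 and 4, at most $s$ corners are added to $P_\sigma$ after an enlargement of $L_\sigma$ and before the next one. This gives at most $sK$ additions.

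Including its creation, the seed accounts for at most $1+2K+sK\le(s+3)K$ counterexamples, and there are at most $s$ seeds. Each counterexample requires at most one query per seed and active set, and at most one corner search. The state has at most $sK$ entries, each of polynomial size.

None of these bounds uses a basis. If there is one of size at most $k$, Lemma 5 excludes an abort. When $k$ is unknown, run $\mathrm{Learn}(0),\mathrm{Learn}(1),\dots$ until one of them returns. Since $\lambda+1\ge2$, the bounds form a geometric series. ∎

## 4 Extensions

### 4.1 Additional clauses

We can allow many further guards at polynomial cost, provided that each is responsible for a single box.

**Theorem 2.** *Suppose there are a set $A$ with $|A|\le k$ and boxes $D_1,\dots,D_m$ disjoint from $X$, such that every $y\notin X$ has a guard in $A$ or lies in some $D_j$. Given $k$ and $m$, one can learn $X$ from at most $s(s+m+3)K$ counterexamples, in time polynomial in $s$, $m$, $d$, $\log N$ and $K$.*

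The assumption holds for a conjunction of $k$ unate DNF formulas and a CNF with $m$ clauses. Here $s$ is still the DNF size of the whole target.

*Proof.* We make three changes to Algorithm 2.

- Each seed $x$ stores the set $Q_x$ of negative corners found for it. The set $G_x$ is intersected with $\{y\mid Q_x\cap\langle x,y\rangle=\emptyset\}$.
- `Grow` skips a seed $x$ if $Q_x\cap\langle x,y\rangle\neq\emptyset$.
- The marking branch gives $\sigma$ a vote. The set is marked only at its $(m+1)$-th vote, and the algorithm aborts only when $\emptyset$ is marked.

Lemma 4 still holds, since for a skipped seed the box $\langle x,y\rangle$ again contains a negative point.

The corner $q$ found by `Shrink` lies in $\langle x,y\rangle$, so it is not yet in $Q_x$. The votes for $\sigma$ therefore come from distinct corners. By Lemma 2, at most $m$ negative $x$-corners lie in $D_1\cup\dots\cup D_m$. Hence one of the $m+1$ votes comes from a corner with a guard in $A$. The proof of Lemma 5, applied at the time of that vote, shows that $\sigma$ is heavy.

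So the algorithm does not abort. In the count of Theorem 1, the $K$ markings per seed are replaced by at most $(m+1)K$ votes. ∎

If $m$ is unknown, one doubles a guess for it after each abort.

### 4.2 Maximal boxes

A box is *maximal* if it is contained in $X$ and no strictly larger box is. In the Boolean case these are the prime implicants.

**Lemma 6.** *If $X$ has monotone dimension at most $k$, it has at most $s^k$ maximal boxes.*

*Proof.* Let $A$ be a basis with $|A|\le k$, and let $W$ be maximal. For each $a\in A$, choose $j(a)$ with $\pi_W(a)\in C_{j(a)}$. By (F1), $\pi_W(a)\in\langle y,a\rangle$ for all $y\in W$. Therefore
$$W\subseteq\bigcap_{a\in A}M_a(C_{j(a)})\subseteq\bigcap_{a\in A}M_a(X)=X .$$
The first intersection is a box, so it equals $W$. Thus $W$ is determined by the indices $j(a)$. ∎

**Theorem 3.** *For a target of monotone dimension at most $k$, one can output a representation by at most $s^k$ maximal boxes, in time polynomial in $s$, $s^k$, $d$, $\log N$ and $K$.*

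*Proof.* We first show how to decide, without queries, whether a box $W$ containing a seed $x$ is contained in $G_x$. Let $w_\sigma=\pi_W(t_\sigma)$. By (F3), $W\cap B_\sigma=\langle x,w_\sigma\rangle$. This set contains $\pi_{B_\sigma}(y)$ for every $y\in W$, by (F1). Hence
$$W\subseteq T_\sigma\iff w_\sigma\in T_\sigma. \tag{1}$$
For $W=\langle x,y\rangle$, (F3) gives $w_\sigma\in\langle x,\pi_{B_\sigma}(y)\rangle$. So $y\in G_x$ implies $\langle x,y\rangle\subseteq G_x$.

Run Algorithm 2 and keep a list $\mathcal W$ of maximal boxes, initially empty. When $H=X$ has been confirmed, ask $\mathrm{EQ}(\bigcup\mathcal W)$, and stop if the answer is $\top$.

Otherwise the counterexample $y$ lies in $X=H$, and hence in some $G_x$. Starting from $\langle x,y\rangle$, move each of the $2d$ faces outwards as far as possible inside $G_x$, using binary search and (1). Call the result $W$. For each box $W'\subseteq\Omega$ obtained by moving one face of $W$ one unit further, choose an active $\sigma$ with $\pi_{W'}(t_\sigma)\notin T_\sigma$ and query this point.

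If all these points are negative, then $W$ is a maximal box of $X$. It is new because it contains $y$. Add it to $\mathcal W$ and ask $\mathrm{EQ}(\bigcup\mathcal W)$ again.

If one of these points is positive, it lies in $B_\sigma\setminus T_\sigma$. By Lemma 4, a corner search from it towards $t_\sigma$ gives a new element of $P_\sigma$. Add this element and resume Algorithm 2.

The first case occurs at most $s^k$ times, by Lemma 6. The second preserves Lemmas 4 and 5, and it is counted among the at most $s^2K$ additions of corners in Theorem 1. ∎

### 4.3 Unbounded boxes

Now let $X\subseteq\mathbb Z^d$ be a union of $s$ possibly unbounded boxes, whose finite endpoints have absolute value at most $\rho$. Guards may have coordinates $\pm\infty$, so an intersection of $k$ unate sets again has a basis of size at most $k$. As in [13], we learn inside a window whose radius doubles.

**Theorem 4.** *If $X$ has monotone dimension $k$, it can be learned with $O(s^2(2sd+1)^k\log(\rho+2))$ equivalence queries. The running time is polynomial in this bound, in $d$ and in the length of the counterexamples.*

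*Proof.* Let $\Omega_R=[-R,R]^d$ and $\pi=\pi_{\Omega_R}$, starting with $R=1$. The set $X\cap\Omega_R$ is a union of at most $s$ boxes. If $A$ is a basis of $X$, then $\pi(A)$ is a basis of $X\cap\Omega_R$ in $\Omega_R$, by (F3).

Run the learner of Theorem 1 on $\Omega_R$, and submit $\pi^{-1}(H)$ in place of $H$. If a counterexample $y$ has the same target label as $\pi(y)$, then $\pi(y)$ is a counterexample to $H$, and we pass it on. Otherwise we double $R$ and restart. Once $R>\rho$, the points $y$ and $\pi(y)$ belong to the same target boxes, so there are no further restarts. ∎

## 5 Applications to conjunctions of unate formulas

### 5.1 Learning in polynomial time

A conjunction of $k$ unate DNF formulas with at most $\tau$ terms each has a DNF with at most $\tau^k$ terms. Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *Conjunctions of $k\ge1$ unate DNF formulas over $d$ variables, with at most $\tau$ terms each, are learnable with membership and equivalence queries in time $(\tau(d+1))^{O(k)}$.*

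By complementation, the same holds for disjunctions of $k$ unate CNF formulas. By the standard simulation of equivalence queries [2], both classes are also PAC learnable with membership queries in polynomial time for fixed $k$, under every distribution.

### 5.2 Proper learning

Fix $k\ge3$ and $n\ge1$. We construct a function outside $\mathcal R^k$ that acquires a small $\mathcal R^k$ formula when any one of $2^n$ points is added to it. In the terminology of [11], this rules out polynomial certificates.

The variables are $c=(c_1,\dots,c_4)$, $u=(u_1,\dots,u_k)$ and $y=(y_1,\dots,y_n)$. Let $w=u_4\vee\dots\vee u_k$, which is false when $k=3$. We write $[E]$ for the truth value of a condition $E$, and define
$$\begin{aligned}
f_1&=[\,u\notin\{e_1,\dots,e_k\}\,],\\
f_2&=w\vee\bar u_1\bar u_2\,(u_3\vee[y=1^n]),\\
f_3&=w\vee\bar u_1\bar u_3\,(u_2\vee[y=0^n]),\\
f_4&=w\vee u_1u_2u_3\vee\bar u_1u_2\bar u_3\,[y=0^n]\vee\bar u_1\bar u_2u_3\,[y=1^n].
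\end{aligned}$$
Let $f=\bigvee_{j=1}^4[c=e_j]\,f_j(u,y)$. For $z\in\{0,1\}^n$, the point $(c,u,y)=(e_4,\ e_2+e_3,\ z)$ is negative for $f$. Let $g_z$ be $f$ with this single point made positive.

**Lemma 7.** *Every $g_z$ is a conjunction of $k$ unate DNF formulas with at most $4k$ terms each.*

The formulas are given in Appendix B.

**Lemma 8.** *The function $f$ is not in $\mathcal R^k$.*

*Proof.* Otherwise $f$ has a basis of size at most $k$, by Lemma 1. Deleting the $c$-coordinates gives a set $A$ of at most $k$ points that is a basis of each $f_j$.

The point $(e_r,0^n)$ is negative for $f_1$, and flipping any $u$-coordinate makes it positive. Its guard must therefore have $u$-part $e_r$. So $A=\{a_1,\dots,a_k\}$, where $a_r=(e_r,b_r)$ for some $b_r\in\{0,1\}^n$. For $r\ge4$, the point $a_r$ is positive for $f_2$, $f_3$ and $f_4$, so it guards nothing for these functions.

Fix a coordinate $v$ of $y$. The point $(0^k,1^n-e_v)$ is negative for $f_2$. It is not guarded by $a_3$, which is positive for $f_2$. Its neighbour $(0^k,1^n)$ is positive, so its guard has value $0$ at $v$. Hence $b_1[v]=0$ or $b_2[v]=0$.

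Similarly, $(0^k,e_v)$ is negative for $f_3$, whereas $a_2$ and $(0^k,0^n)$ are positive. Hence $b_1[v]=1$ or $b_3[v]=1$. Together, these two conditions give
$$b_2[v]=1\ \Longrightarrow\ b_3[v]=1\qquad\text{for every }v. \tag{2}$$

Now consider $q=(e_2+e_3,\ 1^n-b_2)$, which is negative for $f_4$.

- The box $\langle q,a_1\rangle$ contains a point with $u_1=u_2=u_3=1$.
- The box $\langle q,a_2\rangle$ contains $(e_2,0^n)$, since the $y$-parts of $q$ and $a_2$ are complementary.
- The box $\langle q,a_3\rangle$ contains $(e_3,1^n)$, by (2).

All three points are positive for $f_4$. So $q$ has no guard in $A$, a contradiction. ∎

The adversary argument of Angluin [2] now applies.

**Theorem 5.** *Let $k\ge3$ and $d\ge k+5$. Every deterministic proper learner for $\mathcal R^k$ over $d$ variables needs at least $2^{d-k-4}-1$ membership and equivalence queries in the worst case. This holds even if each unate formula of the target has at most $4k$ terms and the hypotheses have unrestricted size.*

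*Proof.* Let $n=d-k-4$. The teacher answers every query as if the target were $f$. By Lemma 8, each hypothesis differs from $f$, so a counterexample is always available.

Each answer reveals the value of $f$ at one point, and is therefore valid for all but at most one of the targets $g_z$. After fewer than $2^n-1$ queries, at least two of these targets remain consistent with all answers. By Lemma 7, both have the stated size. ∎

The table summarises the learnability of $\mathcal R^k$ for fixed $k$.

| | Time, general hypotheses | Queries, proper | Time, proper |
|---|---|---|---|
| $k=1$ | polynomial [3] | polynomial [3] | polynomial [3] |
| $k=2$ | **polynomial** (Corollary 1) | polynomial [9] | polynomial iff $\mathrm P=\mathrm{NP}$ [9] |
| $k\ge3$ | **polynomial** (Corollary 1) | **exponential** (Theorem 5) | **exponential** (Theorem 5) |

## 6 Conclusion and future work

The existence of a monotone basis of constant size suffices for learning in polynomial time; the learner does not need to know the basis. This holds for DNF formulas and for unions of boxes in any dimension. For conjunctions of $k$ unate DNF formulas, proper learning with polynomially many queries is possible exactly when $k\le2$.

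We leave two questions open. The exponent in our running time grows linearly with $k$, and we do not know whether time polynomial in $k$, or even $g(k)\,\mathrm{poly}(s,d)$ for some function $g$, is achievable. Also, Theorem 3 produces a DNF but uses formulas of depth four along the way. We do not know whether a polynomial-time learner can use DNF hypotheses throughout.

## Appendix

### A. Proof of Proposition 1

The point $z$ stays in $Y\cap\langle y,t\rangle$, and the loop stops exactly when $z$ is a $t$-corner of $Y$. Each pass makes at most $d$ queries to find a coordinate and $O(\log N)$ queries to move along it.

Fix a coordinate $i$, and let $\delta$ be the sign of $t_i-y_i$. A pass in this coordinate moves $z_i$ strictly towards $t_i$. It ends either with $z_i=t_i$, or with $z\in Y$ and $z+\delta e_i\notin Y$. In the latter case there are two possibilities.

- If $Y=X$, then $z_i$ is the endpoint in direction $\delta$ of the $i$-th side of some $C_j$.
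- If $Y=\Omega\setminus X$, then $z_i+\delta$ is the endpoint in direction $-\delta$ of the $i$-th side of some $C_j$.

Since $Y$ and $\delta$ are fixed during the search, at most $s$ values of $z_i$ arise in this way. So there are at most $s+1$ passes per coordinate, and $O(sd(d+\log N))$ queries in total. ∎

### B. Proof of Lemma 7

Fix $z$ and define four terms:
$$\alpha=\bigwedge_{v:\,z_v=0}\bar y_v,\qquad\beta=\bigwedge_{v:\,z_v=1}y_v,\qquad\alpha'=\bigwedge_{v:\,z_v=1}\bar y_v,\qquad\beta'=\bigwedge_{v:\,z_v=0}y_v .$$
They satisfy $\alpha\alpha'=[y=0^n]$, $\beta\beta'=[y=1^n]$ and $\alpha\beta=[y=z]$.

For every $r\le k$, let $F_{r,1}=\bar u_r\vee\bigvee_{i\ne r}u_i$. For $r\ge4$ and $j\ge2$, let $F_{r,j}=1$. The remaining formulas $F_{r,j}$ are as follows.

| | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|
| $r=1$ | $w\vee\bar u_1u_3\vee\bar u_1\beta'$ | $w\vee\bar u_1u_2\vee\bar u_1\alpha'$ | $w\vee u_2u_3\vee\bar u_1u_2\alpha'\vee\bar u_1u_3\beta'$ |
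| $r=2$ | $w\vee\bar u_2u_3\vee\bar u_2\beta$ | $1$ | $w\vee u_1\vee\bar u_2\vee\alpha$ |
| $r=3$ | $1$ | $w\vee\bar u_3u_2\vee\bar u_3\alpha$ | $w\vee u_1\vee\bar u_3\vee\beta$ |

For $j=1,2,3$, multiplying out gives $\bigwedge_rF_{r,j}=f_j$. For $j=4$, the conjunction is true when $w=1$. When $w=0$, it takes the following values.

| $u_1u_2u_3$ | $F_{1,4}$ | $F_{2,4}$ | $F_{3,4}$ | Conjunction |
|---|---|---|---|---|
| $000,\ 100,\ 110,\ 101$ | $0$ | $1$ | $1$ | $0$ |
| $010$ | $\alpha'$ | $\alpha$ | $1$ | $[y=0^n]$ |
| $001$ | $\beta'$ | $1$ | $\beta$ | $[y=1^n]$ |
| $011$ | $1$ | $\alpha$ | $\beta$ | $[y=z]$ |
| $111$ | $1$ | $1$ | $1$ | $1$ |

Thus $\bigwedge_rF_{r,4}$ is $f_4$ with the point $(e_2+e_3,z)$ added. Finally, put
$$F_1=\bigvee_{j=1}^4c_j\,F_{1,j},\qquad F_r=\bigvee_{j=1}^4\Big(\bigwedge_{i\ne j}\bar c_i\Big)F_{r,j}\quad\text{for }2\le r\le k .$$
If $c=0$, then $F_1$ is false. If $c$ has at least two ones, then $F_2$ is false. If $c=e_j$, then $F_r=F_{r,j}$ for every $r$. Hence $g_z=F_1\wedge\dots\wedge F_k$.

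Each $F_{r,j}$ has at most $k$ terms, so each $F_r$ expands to at most $4k$ terms. It remains to check the signs.

- The $c$-variables occur only positively in $F_1$, and only negatively in the other formulas.
- In $F_r$, the variable $u_r$ occurs only negatively, and the other $u$-variables only positively.
- The $y$-variables occur in $F_1$ only through $\alpha'$ and $\beta'$, which share no variable. In the other formulas they occur only through $\alpha$ and $\beta$, which also share no variable.

So every $F_r$ is a unate DNF formula. ∎
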